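# Optimal residual rates of Fejér and almost Fejér iterations for nonexpansive mappings, with an application to split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much speed an iteration for a nonexpansive mapping $U$ of a Hilbert space gives up by being Fejér monotone. We consider all deterministic methods that evaluate $U$ only at their own iterates. If such a method is Fejér monotone for every $U$, then in dimension at least $N+2$ its worst-case residual after $N$ steps is at least of order $N^{-1/2}$. Thus no use of memory or adaptive parameters improves on the order of the Krasnosel'skiĭ–Mann iteration. If squared distances to fixed points may exceed their earlier values by a factor $1+\eta$, for any fixed $\eta>0$, the optimal dimension-free order becomes $N^{-1}$. We attain it by an algorithm that also converges strongly, and converges linearly under an error bound whose constant it does not know. For consistent split equality variational inequalities with a finite family of inverse strongly monotone mappings, this gives strong convergence with a coupling error $o(1/n)$.

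*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J26, 65K15, 90C60.

*Keywords.* Fejér monotonicity, nonexpansive mapping, lower bound, Halpern iteration, split equality problem.

## 1. Introduction

Moudafi's split equality problem [14] asks for points $x\in C$ and $t\in D$ of two convex sets such that $Ax=Bt$. A/Gojjam, Wega and Worku [1] studied the version in which $x$ and $t$ must also solve finite families of pseudomonotone variational inequalities. Their algorithm has a design shared by much of this literature. An inner step is built so that it does not increase the distance to any solution, a property called Fejér monotonicity. A viscosity step then gives up this property to secure strong convergence. Their experiment keeps the viscosity weights at or below $10^{-5}$ and follows the decay of $\|Ax_n-Bt_n\|$, for which no rate is proved.

Fejér monotonicity is worth keeping, because an iterate close to a solution is then never followed by a distant one. Fejér iterations may converge only weakly [6], and there is a general way to repair this [2]. Our subject is their speed.

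For a nonexpansive inner step $U$, the Fejér iteration $x_{n+1}=(x_n+Ux_n)/2$ has residual $\|x_n-Ux_n\|=O(n^{-1/2})$, and this order is exact [8]. Lower bounds of the same order are known for Krasnosel'skiĭ–Mann iterations with variable parameters in normed spaces [5], and for a class of stationary linear methods for saddle point problems [7]. Halpern's iteration [9] has residual $O(1/n)$ [12, 16], which is optimal [15], and it has adaptive and restarted versions [10, 13, 15]. However, Halpern's iteration can reach a solution and then leave it.

The lower bounds of order $n^{-1/2}$ just quoted concern particular forms of update. We ask whether Fejér monotonicity itself prevents acceleration. For the methods defined below, we prove that it does (Theorem 3.7), and that any positive tolerance removes the obstruction (Theorems 3.3 and 3.4). These results concern nonexpansive inner steps. We claim no acceleration for merely pseudomonotone mappings.

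Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}U$ is the set of fixed points of $U$.

**Definition 1.1.** A mapping $U:H\to H$ is *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y$. A mapping $T:H\to H$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Tx-Ty,x-y\rangle\ge\beta\|Tx-Ty\|^2$ for all $x,y$.

**Definition 1.2.** Fix $x_0\in H$. A *method* is a sequence of arbitrary maps that determine $x_{n+1}$ from $Ux_0,\dots,Ux_n$. For $\eta\ge0$, it is *$\eta$-Fejér* if, for every nonexpansive $U:H\to H$,
$$\|x_{n'}-z\|^2\le(1+\eta)\|x_n-z\|^2\qquad\text{for all } n'\ge n \text{ and } z\in\operatorname{Fix}U.\tag{1}$$

The case $\eta=0$ is Fejér monotonicity. The factor in (1) covers all pairs of indices, so it does not accumulate along the iteration.

## 2. Preliminaries

The first three lemmas are classical; see [3].

**Lemma 2.1.** *For $x,y\in H$ and $\lambda\in[0,1]$,*
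$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.$$

**Lemma 2.2** (Kirszbraun–Valentine). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** (Farkas). *Suppose that $\langle z,v\rangle\ge0$ whenever $\langle z,g_j\rangle\ge0$ for $j=0,\dots,n$. Then $v$ belongs to $\operatorname{cone}\{g_0,\dots,g_n\}$, the set of nonnegative combinations of these vectors.*

The next lemma records the two known rates. Part (ii) is the bound of Park and Ryu [15]. We recall the short proofs.

**Lemma 2.4.**

1. *If $U$ is nonexpansive, $z\in\operatorname{Fix}U$ and $x_{n+1}=(x_n+Ux_n)/2$, then $\|x_n-z\|$ is nonincreasing and $\|x_N-Ux_N\|\le2\|x_0-z\|/\sqrt{N+1}$.*
2. *If $\dim H=\infty$, then for every method and every $N$ there is a nonexpansive $U$ with $\operatorname{dist}(x_0,\operatorname{Fix}U)\le1$ and $\|x_N-Ux_N\|\ge2/(N+1)$.*

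*Proof.* (i) Lemma 2.1 gives $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_{n+1}-x_n\|^2$, and the step lengths are nonincreasing.

(ii) Take $x_0=0$ and $b=2/\sqrt{N+1}$. For orthonormal $e_0,\dots,e_N$ and $w$ orthogonal to them, put
$$U\Big(\sum_{i\le N}\xi_ie_i+w\Big)=(b-\xi_N)e_0+\sum_{i<N}\xi_ie_{i+1}+w.$$
This isometry fixes the unit vector $\frac b2\sum e_i$. Choose $e_n$ orthogonal to $x_0,\dots,x_n$. This can be done successively, because $Ux_n$ then involves only $x_n,e_0,\dots,e_n$. Finally, $\langle Ux_N-x_N,\sum e_i\rangle=b$. □

## 3. Main results

The two algorithms of this section use the following assumption.

**Assumption 1.**

- A1: $U:H\to H$ is nonexpansive and $\operatorname{Fix}U\ne\emptyset$.
- A2: $0<\eta\le1$ and $\theta=\sqrt\eta/5$.

We write $r_n=\|x_n-Ux_n\|$ and $d_n=\operatorname{dist}(x_n,\operatorname{Fix}U)$. If an algorithm meets a fixed point, it stays there.

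**Algorithm 1.** Take $x_0\in H$ and set $a=x_0$, $n=k=0$.

**Step 1.** Evaluate $Ux_n$.

**Step 2.** If $\|x_n-Ux_n\|^2\le(1-\theta^2)\|a-Ua\|^2$, set $a=x_n$ and $k=0$.

**Step 3.** Put $x_{n+1}=\frac1{k+2}\,a+\frac{k+1}{k+2}\,Ux_n$.

**Step 4.** Increase $n$ and $k$ by one and return to Step 1.

Restarting Halpern's iteration after a fixed reduction of the residual is the device of Lu and Yang [13]. Here the reduction factor is close to one, and we show that this forces (1).

We first study one *round*, the stretch between two restarts. Let $V$ be a nonexpansive mapping of a Hilbert space with a fixed point, and let $\rho=\|a-Va\|>0$. The round of $V$ from $a$ consists of the points $y_0,\dots,y_\ell$, where
$$y_0=a,\qquad y_{k+1}=\tfrac1{k+2}a+\tfrac{k+1}{k+2}Vy_k,$$
and $\ell$ is the first index with $\|y_\ell-Vy_\ell\|^2\le(1-\theta^2)\rho^2$. Put
$$s=\frac\rho2,\qquad g_k=\frac{Vy_k-y_k}2,\qquad \mu_0=g_0,\qquad \mu_k=\frac{y_k-a}k\ \ (k\ge1),\qquad \xi_k=\frac k{k+2}(g_k-\mu_k).$$
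Since $(k+2)\mu_{k+1}=Vy_k-a=2g_k+k\mu_k$, we have
$$\mu_{k+1}=g_k-\xi_k,\qquad y_{k+1}-y_k=g_k+\xi_k.\tag{2}$$

**Lemma 3.1.** *Under A2, the round is finite and $\|y_k-Vy_k\|\le\rho$ for $k\le\ell$. For $k<\ell$,*
$$\langle g_k,\xi_k\rangle\le0,\qquad \|g_k\|^2+\|\xi_k\|^2\le s^2,\qquad \|g_k\|^2\ge(1-\theta^2)s^2,\qquad\|\xi_k\|\le\theta s.\tag{3}$$
*For $k\le\ell$ and $z\in\operatorname{Fix}V$,*
$$\|y_k-z\|^2\le\|a-z\|^2-k^2\rho^2/13.\tag{4}$$

*Proof.* We begin with the usual estimate for Halpern's iteration [10, 12]. By (2), the inequality $\|Vy_{k+1}-Vy_k\|\le\|y_{k+1}-y_k\|$ reads $\langle g_{k+1}-g_k,g_{k+1}+\xi_k\rangle\le0$. Equivalently,
$$\langle g_{k+1},g_{k+1}-\mu_{k+1}\rangle\le\langle g_k,\xi_k\rangle=\tfrac k{k+2}\langle g_k,g_k-\mu_k\rangle.$$
By induction all these quantities are nonpositive. Hence $\|g_k\|^2+\|g_k-\mu_k\|^2\le\|\mu_k\|^2$. As $\mu_{k+1}$ is a convex combination of $g_k$ and $\mu_k$, we get $\|\mu_k\|\le s$ for all $k$. This gives the residual bound and, with the definition of $\ell$, also (3).

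Put $h_k=\|y_k-z\|^2$. Lemma 2.1 and $\|Vy_k-z\|^2\le h_k$ give
$$(k+2)(h_0-h_{k+1})\ge(k+1)(h_0-h_k)+(k+1)(k+2)\|\mu_{k+1}\|^2.$$
For $k<\ell$, (2) and (3) give $\|\mu_{k+1}\|^2\ge(1-\theta^2)s^2$. Summing, we find for $k\le\ell$ that
$$h_0-h_k\ge\tfrac13k(k+2)(1-\theta^2)s^2\ge k^2\rho^2/13.$$
This is (4), and it forces $\ell<\infty$. □

By (2) and (3), each step deviates from the Fejér step $g_k$ by a relative amount of order $\theta$. The next lemma shows that the total loss over a round is only of order $\theta^2$, however long the round is.

**Lemma 3.2.** *Under A2, for $0\le i\le j\le\ell$ and $z\in\operatorname{Fix}V$,*
$$(1-10\theta^2)\|y_j-z\|^2\le\|y_i-z\|^2.$$

*Proof.* Translate so that $a=0$. We may suppose that $h_j>h_i$. Replace $j$ by a maximizer of $h$ on $[i,j]$, and then $i$ by the last minimizer on the new interval. It suffices to treat this pair. Thus $h_{i+1}>h_i$, and $h_k\le R^2:=h_j$ for $i\le k\le j$.

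Put $\alpha_k=\langle g_k,z-y_{k+1}\rangle$. The inequality $\|Vy_k-z\|\le\|y_k-z\|$ means that $\langle g_k,z-y_k\rangle\ge\|g_k\|^2$. Hence $\alpha_k\ge-\langle g_k,\xi_k\rangle\ge0$. Also $s^2/2\le\|g_k+\xi_k\|^2\le s^2$ by (3). So for $i\le k<j$,
$$h_{k+1}-h_k=-2\langle g_k+\xi_k,z-y_{k+1}\rangle-\|g_k+\xi_k\|^2\le-2\alpha_k+2\theta sR-s^2/2.\tag{5}$$
In particular $\alpha_i\le\theta sR$.

Put $Q_k=\langle y_k,z-y_k\rangle$, so that $h_k=\|z\|^2-\|y_k\|^2-2Q_k$. Since $y_{k+1}=(k+1)(g_k-\xi_k)$, we have $Q_{i+1}\le2(i+1)\theta sR$ and $Q_j\ge-j\theta sR$. From $h_j\ge h_{i+1}$ it follows that
$$\|y_j\|^2-\|y_{i+1}\|^2\le2Q_{i+1}-2Q_j\le3(j+i+1)\theta sR.$$
On the other hand, for $k<\ell$,
$$\|y_{k+1}\|^2-\|y_k\|^2=2(k+1)\big(\|g_k\|^2-\|\xi_k\|^2\big)-\|g_k+\xi_k\|^2\ge\tfrac34(2k+1)s^2.$$
Summing over $i<k<j$ and comparing, we get $(j-i-1)s\le4\theta R$. Now (5) yields
$$h_j-h_i\le(2\theta sR-s^2/2)+2(j-i-1)\theta sR\le2\theta^2R^2+8\theta^2R^2.\qquad\square$$

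**Theorem 3.3.** *Under Assumption 1, Algorithm 1 has the following properties.*

1. *It satisfies* (1).
2. *For $n\ge1$,*
$$r_n\le d_0\min\Big\{\frac4{\sqrt n},\frac{27}{\sqrt\eta\,n}\Big\}.$$
3. *If $d_n\le\kappa r_n$ for all $n$, then $r_{n+N}\le\dfrac{29\kappa}{\sqrt\eta\,N}\,r_n$ for all $n\ge0$ and $N\ge1$. In particular, the residual is halved every $\lceil58\kappa/\sqrt\eta\rceil$ steps.*

*Proof.* (i) Within a round, use Lemma 3.2 and $(1-10\theta^2)^{-1}\le1+\eta$. By (4), no iterate of a later round is farther from $z$ than the last point of the present round.

(ii) We may assume $r_n>0$. Let round $j$ start at time $n_j$ with residual $\rho_j$, and let $n_J\le n<n_{J+1}$. Put $\ell_j=n_{j+1}-n_j$ for $j<J$ and $\ell_J=n-n_J$. By (4) and the restart rule,
$$\sum_{j\le J}\ell_j^2\rho_j^2\le13d_0^2,\qquad\rho_{j+1}^2\le(1-\theta^2/2)\rho_j^2.\tag{6}$$
The $\ell_j$ are nonnegative integers with sum $n$, so $n\rho_J^2\le13d_0^2$. By the Cauchy–Schwarz inequality,
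$$n\rho_J\le\Big(\sum_{j\le J}\ell_j^2\rho_j^2\Big)^{1/2}\Big(\sum_{j\le J}\rho_J^2/\rho_j^2\Big)^{1/2}\le\frac{\sqrt{26}\,d_0}\theta.$$
Finally, $r_n\le\rho_J$ by Lemma 3.1.

(iii) The same argument, started at time $n_J$, gives $r_{n+N}\le27d_{n_J}/(\sqrt\eta N)$. Moreover, $d_{n_J}\le\kappa r_{n_J}\le\kappa r_n/(1-\theta^2)$. □

Next we obtain strong convergence while keeping all three properties. We add auxiliary vectors confined to small balls. Their update is the stop operator of hysteresis theory [11].

Put $\omega_0=1-\theta^2$ and $\omega_k=2^{-k}\theta^2$ for $k\ge1$, so that $\sum\omega_k=1$. Let $\mathbf H$ be the Hilbert space of sequences $X=(X^0,X^1,\dots)$ in $H$ with $\|X\|^2=\sum\omega_k\|X^k\|^2<\infty$. Define
$$\pi X=x_0+\sum_k\omega_kX^k,\qquad \iota h=(h,h,\dots).$$
Choose integers $k_j\to\infty$ with $k_0=0$ and $k_{j+1}-k_j\in\{0,1\}$, and put
$$\mathcal Q_j=\{X:\ \|X^k\|\le2^{-k}\text{ for }1\le k\le k_j,\ \ X^k=0\text{ for }k>k_j\},$$
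$$V_jX=P_{\mathcal Q_j}\big(X+\iota(U\pi X-\pi X)\big).$$
The metric projection $P_{\mathcal Q_j}$ acts on each coordinate separately, by rescaling.

**Algorithm 2.** Set $a_0=0\in\mathbf H$ and $j=0$.

**Step 1.** Perform the round of $V_j$ from $a_j$, and call its last point $a_{j+1}$.

**Step 2.** Increase $j$ by one and return to Step 1.

If $X_0,X_1,\dots$ are the successive points, the iterates are $x_n=\pi X_n$.

Each iteration evaluates $U$ once, at $x_n$. It stores $O(k_j+1)$ vectors of $H$, and $k_j$ may grow as slowly as we wish.

**Theorem 3.4.** *Under Assumption 1, Algorithm 2 has all three properties in Theorem 3.3. Moreover, $\{x_n\}$ converges strongly to a fixed point of $U$, and $r_n=o(1/n)$.*

*Proof.* The map $\iota$ is an isometry, and $X\mapsto\iota(\pi X-x_0)$ is the orthogonal projection onto its range. Thus $X\mapsto X+\iota(U\pi X-\pi X)$ acts as a translated copy of $U$ on that range and as the identity on its complement. So $V_j$ is nonexpansive. For $X\in\mathcal Q_j$ and $x=\pi X$,
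$$\sqrt{\omega_0}\,\|x-Ux\|\le\|X-V_jX\|\le\|x-Ux\|,\tag{7}$$
where the first inequality comes from the coordinate $k=0$. The points of round $j$ lie in $\mathcal Q_j$, because these sets are convex and increasing.

Let $X_n$ belong to round $j$ and let $z\in\operatorname{Fix}U$. The point
$$Z=X_n+\big((z-x_n)/\omega_0,0,0,\dots\big)\tag{8}$$
is fixed by $V_j,V_{j+1},\dots$. It satisfies $\pi Z=z$ and $\|X_n-Z\|^2=\|x_n-z\|^2/\omega_0$. Lemmas 3.1 and 3.2 give, for $n'\ge n$,
$$\|x_{n'}-z\|^2\le\|X_{n'}-Z\|^2\le\frac{\|x_n-z\|^2}{(1-10\theta^2)(1-\theta^2)}\le(1+\eta)\|x_n-z\|^2.$$

Put $\rho_j=\|a_j-V_ja_j\|$. At $x=\pi a_{j+1}$, the restart rule and (7) give $\|x-Ux\|\le\rho_j$. Passing from $V_j$ to $V_{j+1}$ frees at most one coordinate, of weight at most $\theta^2/2$. Hence
$$\rho_{j+1}^2\le(1-\theta^2)\rho_j^2+\tfrac12\theta^2\rho_j^2.$$
So (6) holds with $d_0^2/\omega_0$ in place of $d_0^2$. In round $J$, (7) gives $(1-\theta^2)r_{n_J}\le r_n\le\rho_J/\sqrt{\omega_0}$. The proofs of (ii) and (iii) now apply, since $\sqrt{13}/\omega_0<4$ and $5\sqrt{26}/\omega_0<27$.

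For convergence, we may assume that there are infinitely many rounds. We adapt the classical finite-length argument for sequences that are Fejér monotone relative to a set with interior [3, Chapter 5]. Take $Z$ from (8) with $n=0$, so that $Z^k=0$ for $k\ge1$. Fix $k\ge1$, put $LX=X^0-X^k$, and let $j$ be so large that $k_j\ge k$.

If projection onto the ball of radius $2^{-k}$ moves a vector by $e$, it lowers the squared norm by at least $2^{1-k}\|e\|$. Since $L\iota=0$, it follows that
$$\|V_jX-Z\|^2+c_k\|L(V_jX-X)\|\le\|X-Z\|^2,\qquad c_k=2^{1-k}\omega_k.$$
Therefore $V_j$ does not increase the convex function $X\mapsto\|X-Z\|^2+c_k\|L(X-a_j)\|$. Throughout round $j$, this function is then at most its value at $a_j$. In particular,
$$c_k\|La_{j+1}-La_j\|\le\|a_j-Z\|^2-\|a_{j+1}-Z\|^2.$$
Thus $a_j^0-a_j^k$ converges as $j\to\infty$, for every $k\ge1$.

Since $\|a_j^k\|\le2^{-k}$ and $k$ is arbitrary, $\{a_j^0\}$ is a Cauchy sequence. Hence every coordinate of $a_j$ converges, and $\pi a_j$ converges to some $x^*$ by dominated convergence. By (ii), $x^*\in\operatorname{Fix}U$, and then (1) gives $x_n\to x^*$. Finally, $r_n\le27d_{n_J}/(\sqrt\eta\,(n-n_J))$ for $n>n_J$, and $d_{n_J}\to0$. Hence $nr_n\to0$. □

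We now turn to $\eta=0$. The first lemma describes what a Fejér method can do when it is applied to a linear isometry.

**Lemma 3.5.** *If a $0$-Fejér method is applied to a linear isometry $U$, then for every $n$,*
$$\|x_{n+1}\|\le\|x_n\|,\qquad x_{n+1}-x_n\in\operatorname{cone}\{Ux_j-x_j:\ j\le n\}.$$

*Proof.* Suppose that $\langle z,Ux_j-x_j\rangle\ge0$ for $j\le n$. Then $\|Ux_j-z\|\le\|x_j-z\|$ for these $j$. By Lemma 2.2, some nonexpansive mapping fixes $z$ and agrees with $U$ at $x_0,\dots,x_n$. The method produces the same $x_{n+1}$ for that mapping, so $\|x_{n+1}-z\|\le\|x_n-z\|$.

Taking $z=0$ gives the first claim. Replacing $z$ by $tz$ and letting $t\to\infty$ gives $\langle z,x_{n+1}-x_n\rangle\ge0$. Now apply Lemma 2.3. □

Our hard example is the translation of a smooth pulse. Let $\Gamma$ be the standard Gaussian density. Let $p\in L^2(\mathbb R)$ be the convolution of $e^{-y}\mathbf 1_{y>0}$ with $e^{-y^2}$, normalized to have norm one, and put $p_\sigma=p(\cdot-\sigma)$. The even function $\varphi(\sigma)=\langle p_0,p_\sigma\rangle$ is a positive multiple of $e^{-|\cdot|}*\Gamma$.

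Below, $c$ and $K$ denote positive absolute constants that may change from line to line. For smooth $f$, write
$$|f|_k=\max_{0\le i\le k}\ \sup_{\sigma\in\mathbb R}e^\sigma|f^{(i)}(\sigma)|,\qquad\text{so that}\qquad|f(\cdot-t)|_k=e^t|f|_k.$$
We need two properties of $\varphi$:
$$|\varphi|_k\le K\sqrt{k!}\quad(k\ge0),\qquad-\varphi'(\sigma)\ge c\,e^{-\sigma}\min\{\sigma,1\}\quad(\sigma\ge0).\tag{9}$$
For the first, note that $e^\sigma|\varphi^{(k)}(\sigma)|\le K\int e^y|\Gamma^{(k)}(y)|\,dy$. Then apply the Cauchy–Schwarz inequality and the Hermite identity $\int(\Gamma^{(k)})^2/\Gamma=k!$. For the second, $-\varphi'(\sigma)$ is a fixed positive multiple of
$$\int_0^\infty e^{-y}\,\Gamma(\sigma-y)(1-e^{-2\sigma y})\,dy,$$
and it suffices to integrate over $[\sigma+1,\sigma+2]$.

**Lemma 3.6.** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $N\ge1$, $\varepsilon=\varepsilon_0/\sqrt N$ and $Wx=x(\cdot-\varepsilon)$. Suppose that $x_0=p_0,x_1,\dots,x_N$ lie in the unit ball of $L^2(\mathbb R)$ and that*
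$$x_{n+1}-x_n\in\operatorname{cone}\{Wx_j-x_j:\ j\le n\}\qquad(n<N).$$
*Then $\|x_n-Wx_n\|\ge c\,\varepsilon$ for all $n\le N$.*

*Proof.* Put $f_n(\sigma)=\langle x_n,p_\sigma\rangle$. We shall show that $f_n$ stays close to a translate of $\varphi$. The reason is that steps which change its shape also raise its peak, and the peak cannot exceed $1$.

With $\nabla f=(f(\cdot-\varepsilon)-f)/\varepsilon$, the hypotheses give
$$f_0=\varphi,\qquad f_n\le1,\qquad f_{n+1}=f_n+\sum_{j\le n}\lambda_{nj}\nabla f_j,\qquad\lambda_{nj}\ge0.$$
Set $s_0=0$ and define recursively
$$\ell_{nj}=s_n-s_j,\qquad\nu_{nj}=\lambda_{nj}e^{-\ell_{nj}},\qquad\Lambda_n=\sum_{j\le n}\nu_{nj},\qquad s_{n+1}=s_n+\Lambda_n.$$
Put $u_n=f_n(\cdot+s_n)$ and
$$e_n=\sum_{j\le n}\nu_{nj}\min\{\ell_{nj},1\}+\varepsilon\Lambda_n+\Lambda_n^2,\qquad E_n=\sum_{i<n}e_i.$$

*Step 1: $E_n$ controls the change of shape.* For $\varepsilon\le1/2$, Taylor's formula gives
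$$|\nabla f|_k\le2|f|_{k+1},\qquad|\nabla f+f'|_k\le\varepsilon|f|_{k+2}.$$
Let $M_{n,k}=\max_{j\le n}|u_j|_k$, which is finite. Fix $n$ and $k$, and write $M=M_{n,k+2}$. For $i<n$,
$$|f_{i+1}-f_i|_{k+1}\le2\Lambda_ie^{s_i}M\le2(e^{s_{i+1}}-e^{s_i})M.$$
Writing $e^{\ell_{nj}}f_j-f_n=(e^{\ell_{nj}}-1)f_j+(f_j-f_n)$, we deduce that
$$|e^{\ell_{nj}}f_j-f_n|_{k+1}\le3(e^{s_n}-e^{s_j})M\le3e^{s_n}M\min\{\ell_{nj},1\}.$$
Now use the identity
$$f_{n+1}-f_n(\cdot-\Lambda_n)=\sum_j\nu_{nj}\nabla(e^{\ell_{nj}}f_j-f_n)+\Lambda_n(\nabla f_n+f_n')+\big[f_n-\Lambda_nf_n'-f_n(\cdot-\Lambda_n)\big].$$
The bracket has $|\cdot|_k$-norm at most $\frac12\Lambda_n^2e^{s_{n+1}}M$. Translating by $s_{n+1}$, we obtain
$$|u_{n+1}-u_n|_k\le6e_nM_{n,k+2}.\tag{10}$$
Thus $M_{n+1,k}\le M_{n,k}+6e_nM_{n,k+2}$, and induction on $n$ gives
$$M_{n,k}\le\sum_{i\ge0}\frac{(6E_n)^i}{i!}\,|\varphi|_{k+2i}.$$
By (9) and $\sqrt{(2i+4)!}\le2^{i+2}(i+2)!$, we have $M_{n,4}\le K$ whenever $E_n\le1/24$. In that case (10) yields
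$$|u_n-u_j|_2\le K(E_n-E_j)\qquad(j\le n).\tag{11}$$

*Step 2: the peak.* In Steps 2–4 we assume that $E_N\le E_*$, where $E_*$ is a small absolute constant.

By (9), $\varphi''(0)<0$. Fix $w\in(0,1]$ such that $\varphi''<0$ on $I=[-w,w]$. If $E_*$ is small, (11) with $j=0$ shows that $-K\le u_n''\le-c$ on $I$, and that $u_n'$ has exactly one zero $\vartheta_n$ in $I$. Here $\vartheta_0=0$. Since $c|\vartheta_n-\vartheta_j|\le|(u_n-u_j)'(\vartheta_j)|$, there is an absolute constant $K_1\ge1$ with
$$|\vartheta_n-\vartheta_j|\le K_1(E_n-E_j)\qquad(j\le n).\tag{12}$$
Put $\tau_n=s_n+\vartheta_n$. Using concavity on $I$, and (9) and (11) to the right of $I$, we get
$$-f_n'(\sigma)\ge c\,e^{-(\sigma-s_n)}\min\{\sigma-\tau_n,1\}\qquad(\sigma\ge\tau_n).\tag{13}$$

These constants remain valid when $E_*$ is decreased. Put $\alpha=1/(32K_1)$, and require
$$\sqrt{E_*}\le\alpha,\qquad\sqrt{E_*}+K_1E_*\le w/4,\qquad\varepsilon_0\le w/4.$$
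Then $\Lambda_n\le\sqrt{E_*}\le\alpha$ and $K_1E_*\le\alpha/2$.

*Step 3: the height of the peak.* Put
$$t_n=\max_{j\le n}\tau_j,\qquad q_{nj}=t_n+\varepsilon-\tau_j,\qquad\Phi_n=f_n(t_n+\varepsilon).$$
By (12), $|t_n-s_n|\le K_1E_*$. Averaging (13) for $f_j$ over $[t_n,t_n+\varepsilon]$ gives
$$\nabla f_j(t_n+\varepsilon)\ge c\,e^{-\ell_{nj}}\min\{q_{nj},1\}\qquad(j\le n).$$
Consequently,
$$f_{n+1}(t_n+\varepsilon)\ge\Phi_n+c\sum_j\nu_{nj}\min\{q_{nj},1\}.$$
We also have
$$\Phi_{n+1}\ge f_{n+1}(t_n+\varepsilon)+c(t_{n+1}-t_n)^2-K\varepsilon^2.$$
This is clear if $t_{n+1}=t_n$. Otherwise $t_{n+1}=\tau_{n+1}$ is a critical point of $f_{n+1}$. Both $t_n+\varepsilon$ and $t_{n+1}+\varepsilon$ lie in $s_{n+1}+I$, where $-K\le f_{n+1}''\le-c$, so Taylor's formula proves the inequality.

Since $\Phi_0=\varphi(\varepsilon)\ge1-K\varepsilon^2$ and $\Phi_N\le1$, summation gives
$$\sum_{n<N}\Big(\sum_j\nu_{nj}\min\{q_{nj},1\}+(t_{n+1}-t_n)^2\Big)\le KN\varepsilon^2.\tag{14}$$

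*Step 4: the bound for $E_N$.* Put $\delta_n=t_n+\varepsilon-\tau_n\in[\varepsilon,1]$ and
$$\psi_n=\sum_j\nu_{nj}\min\{\delta_n+\ell_{nj},1\}.$$
Then $\delta_n\Lambda_n\le\psi_n$ and $e_n\le2\psi_n+\Lambda_n^2$. By (12),
$$\Lambda_n\le(t_{n+1}-t_n)+\delta_n+K_1e_n.$$
Multiplying by $\Lambda_n$ and using $2K_1\Lambda_n\le1/2$, we find that $\Lambda_n^2\le(t_{n+1}-t_n)^2+2\psi_n+e_n/2$. Hence
$$e_n\le8\psi_n+2(t_{n+1}-t_n)^2.\tag{15}$$

Again by (12), $\delta_n+\ell_{nj}\le q_{nj}+K_1(E_n-E_j)$. When $\ell_{nj}>\alpha$, this implies $\delta_n+\ell_{nj}\le2q_{nj}$. For the remaining pairs $(n,j)$,
$$\sum_{\ell_{nj}\le\alpha}\nu_{nj}(E_n-E_j)\le\sum_{i<N}e_i\sum_{\substack{i<n<N\\ s_n\le s_i+\alpha}}\Lambda_n\le2\alpha E_N,$$
because the inner sum telescopes and each $\Lambda_n$ is at most $\alpha$. Combining this with (14) and (15) gives $E_N\le KN\varepsilon^2+16K_1\alpha E_N$. Since $16K_1\alpha=1/2$, there is an absolute constant $K_2$ such that
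$$E_N\le E_*\quad\Longrightarrow\quad E_N\le K_2N\varepsilon^2.\tag{16}$$
The same implication holds for shorter sequences with the same $\varepsilon$.

*Step 5: conclusion.* Choose $\varepsilon_0$ so that also $K_2\varepsilon_0^2<E_*$. Suppose that $E_N>E_*$, and let $n$ be the first index with $E_{n+1}>E_*$. Multiply all the $\lambda_{nj}$ of this step by a common factor in $[0,1]$, chosen so that $E_{n+1}=E_*$. The new $x_{n+1}$ lies on the segment from $x_n$ to the old one, and hence in the unit ball. The sequence $x_0,\dots,x_{n+1}$ then contradicts (16).

Therefore $E_N\le E_*$, and (13) holds for every $n\le N$. It follows that
$$\|Wx_n-x_n\|\ge\langle Wx_n-x_n,p_{s_n+2}\rangle=f_n(s_n+2-\varepsilon)-f_n(s_n+2)\ge c\,\varepsilon.\qquad\square$$

**Theorem 3.7.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$, $\dim H\ge N+2$ and $x_0\in H$. There is an affine isometry $U:H\to H$ with $\operatorname{dist}(x_0,\operatorname{Fix}U)\le1$ on which every $0$-Fejér method satisfies*
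$$\min_{0\le n\le N}\|x_n-Ux_n\|\ge\frac{c_0}{\sqrt N}.$$

*Proof.* Take $\varepsilon$ and $W$ from Lemma 3.6. Embed $\mathcal V=\operatorname{span}\{p_{j\varepsilon}:0\le j\le N+1\}$ isometrically in $H$, and choose the origin of $H$ so that $x_0=p_0$. The assignment $p_{j\varepsilon}\mapsto p_{(j+1)\varepsilon}$, for $j\le N$, is isometric. It therefore extends to an orthogonal transformation $U$ of $\mathcal V$. Let $U$ be the identity on $\mathcal V^\perp$. Then $U0=0$ and $\|x_0\|=1$.

By Lemma 3.5 and induction, $x_n\in\operatorname{span}\{p_0,\dots,p_{n\varepsilon}\}$ and $Ux_n=Wx_n$ for $n\le N$. Lemma 3.5 also supplies the hypotheses of Lemma 3.6, which gives the result. □

Combining Lemma 2.4 with Theorems 3.4 and 3.7, we obtain the optimal orders.

**Corollary 3.8.** *Let $\dim H=\infty$ and $N\ge1$. Let $\mathcal R_N(\eta)$ be the infimum, over all $\eta$-Fejér methods, of the supremum of $\|x_N-Ux_N\|$ over nonexpansive $U$ with $\operatorname{dist}(x_0,\operatorname{Fix}U)\le1$. Then*
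$$\frac{c_0}{\sqrt N}\le\mathcal R_N(0)\le\frac2{\sqrt N},\qquad\frac2{N+1}\le\mathcal R_N(\eta)\le\frac{27}{\sqrt\eta\,N}\quad(0<\eta\le1).$$
*The last bound is achieved, for all $N$ at once, by a strongly convergent method.*

Theorem 3.7 needs the requirement that $U$ be evaluated only at the iterates. For example, by (4) the restart points of Algorithm 1 form a Fejér monotone sequence with the fast rate, but they are computed using evaluations at other points.

## 4. Application

### 4.1. Split Equality Variational Inequality Problem

Let $H_1,H_2,H_3$ be real Hilbert spaces. Let $C\subset H_1$ and $D\subset H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$, for $i=1,\dots,m$, be $\beta$-inverse strongly monotone. Write $VI(C,T)$ for the set of $x\in C$ with $\langle Tx,x'-x\rangle\ge0$ for all $x'\in C$. As in [1], assume that
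$$\Omega=\Big\{(x,t)\in\bigcap_iVI(C,T_i)\times\bigcap_iVI(D,S_i):\ Ax=Bt\Big\}\ne\emptyset.$$

For $v=(x,t)$, put $Gv=Ax-Bt$, $F_iv=(T_ix,S_it)$ and $F=\frac1m\sum F_i$. Choose $0<\gamma\le\beta$ with $\gamma\|G\|\le1/2$. We use the primal–dual step of Condat [4] and Vũ [17], namely $U(v,y)=(v',y')$ with
$$v'=P_{C\times D}\big(v-\gamma(Fv+G^*y)\big),\qquad y'=y+\gamma G(2v'-v).$$
It acts on $H_1\times H_2\times H_3$, which we equip with the equivalent Hilbert norm given by
$$\|(v,y)\|_*^2=\|v\|^2-2\gamma\langle Gv,y\rangle+\|y\|^2\ge\tfrac12\big(\|v\|^2+\|y\|^2\big).$$

**Corollary 4.1.** *Under these assumptions and A2, apply Algorithm 2 to $U$ in the norm $\|\cdot\|_*$, starting from $(v_0,0)$. The iterates $(v_n,y_n)$ satisfy (1) in that norm. The points $v_n'=(x_n',t_n')\in C\times D$ converge strongly to a point of $\Omega$, and*
$$\|Ax_n'-Bt_n'\|\le\frac{27\operatorname{dist}(v_0,\Omega)}{\gamma\sqrt\eta\,n}\quad(n\ge1),\qquad\|Ax_n'-Bt_n'\|=o(1/n).$$

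*Proof.* Take two inputs. Let $\zeta$ be their difference and $\zeta'$ the difference of their images. Let $\Delta v$, $\Delta v'$ and $\Delta F$ be the corresponding differences of $v$, $v'$ and $Fv$. The mapping $F$ is $\beta$-inverse strongly monotone. The projection inequality and the formula for $y'$ give
$$\langle\zeta-\zeta',\zeta'\rangle_*\ge\gamma\langle\Delta F,\Delta v'\rangle\ge-\frac\gamma{4\beta}\|\Delta v-\Delta v'\|^2\ge-\frac12\|\zeta-\zeta'\|_*^2.$$
Hence $\|\zeta'\|_*\le\|\zeta\|_*$, and $U$ is nonexpansive.

Clearly $\Omega\times\{0\}\subset\operatorname{Fix}U$. Conversely, let $(v,y)\in\operatorname{Fix}U$ and $\bar v\in\Omega$. Then $v\in C\times D$, $Gv=0$ and
$$0\ge\langle Fv,v-\bar v\rangle\ge\frac1m\sum_i\Big(\beta\|F_iv-F_i\bar v\|^2+\langle F_i\bar v,v-\bar v\rangle\Big).$$
All terms on the right are nonnegative, so they vanish. Thus $\langle F_iv,u-v\rangle=\langle F_i\bar v,u-\bar v\rangle\ge0$ for $u\in C\times D$, and $v\in\Omega$.

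Finally, $\gamma Gv'=(y'-y)-\gamma G(v'-v)$, and the norm of this vector is at most $\|(v,y)-U(v,y)\|_*$. Now apply Theorem 3.4. □

### 4.2. Split Equality Zero Point Problem

When $m=1$, $C=H_1$ and $D=H_2$, the problem is to solve $Tx=0$, $St=0$ and $Ax=Bt$. It contains the single equation $Tx=0$ as the case $H_2=H_3=\{0\}$. A mapping $T$ is $\frac12$-inverse strongly monotone exactly when $I-T$ is nonexpansive. Theorem 3.7 therefore has the following consequence.

**Corollary 4.2.** *Let $N\ge1$ and $\dim H_1\ge N+2$. Consider a deterministic algorithm that evaluates $T$ only at its iterates. Suppose that it is Fejér monotone relative to the solution set of every consistent problem with $\frac12$-inverse strongly monotone mappings. Then some such problem has a solution within distance $1$ of the starting point, and yet $\|Tx_n\|\ge c_0/\sqrt N$ for all $n\le N$.*

In the same way, nonexpansive mappings are exactly the reflected resolvents of maximal monotone operators [3]. So the proximal point algorithm has the optimal dimension-free order among deterministic Fejér methods that evaluate one fixed resolvent at their iterates.

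## 5. Numerical Example

**Example 5.1.** Let $C$ and $D$ be lines through the origin of $\mathbb R^2$ that meet at a small angle $\phi$, and let $A=B=I$. The mapping $U=(2P_D-I)(2P_C-I)$ is a rotation by $2\phi$, with $\operatorname{Fix}U=C\cap D=\{0\}$. A Krasnosel'skiĭ–Mann step multiplies the norm by $\cos\phi$. Within a round of Algorithm 1,
$$\|y_k\|=\frac{|\sin((k+1)\phi)|}{(k+1)\sin\phi}\,\|a\|.$$
For $\phi=10^{-3}$, these closed formulas give the following approximate numbers of steps needed to reduce the error by a factor of $10^6$.

| Method | Steps per round | Total steps |
|---|---|---|
| Krasnosel'skiĭ–Mann | – | $2.8\times10^7$ |
| Algorithm 1, $\eta=1/100$ | 34 | $2.3\times10^6$ |
| Algorithm 1, $\eta=1/4$ | 173 | $4.7\times10^5$ |

The restarts cannot be omitted. If $\phi=\pi/L$ for an integer $L\ge3$ and $x_0\ne0$, Halpern's iteration gives $x_{L-1}=0$ and $x_L=x_0/(L+1)$. It therefore violates (1) for every $\eta$.

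## 6. Conclusions

For deterministic methods that evaluate a nonexpansive mapping only at their iterates, exact Fejér monotonicity raises the optimal dimension-free number of steps needed for residual $\epsilon$ from order $\epsilon^{-1}$ to order $\epsilon^{-2}$. Any fixed tolerance $\eta>0$ restores the order $\epsilon^{-1}$, together with strong convergence and linear convergence under an error bound. Two questions remain. We have not proved that the factor $\eta^{-1/2}$ in Corollary 3.8 is optimal. Our lower bound also does not cover evaluations at additional trial points, such as those of the line search in [1].
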